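\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{\LARGE \bf The exact decay-rate limit for an anti-stable string of uncertain speed under frequency-preserving linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast the energy of an anti-stable string can be made to decay by collocated boundary feedback. The wave speed and the anti-damping coefficient are constant, and are only known to lie in a box on which the plant is well posed. We consider the well-posed causal linear controllers that keep each input frequency close to itself. These include time-invariant systems of any dimension, finite-dimensional time-varying systems, and their interconnections. In this class, the best worst-case decay rate is an explicit elliptic integral. It is reached by a memoryless damper whose gain is swept more and more slowly, and periodic gains come arbitrarily close to it. It exceeds the rate of every time-invariant linear controller by a factor that can be arbitrarily large.
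\end{abstract}

\section{Introduction}

A string with an anti-damped end has infinitely many unstable poles, and it is a standard test for boundary control. It has been stabilized by backstepping \cite{SK}, and related models by structured $H_\infty$ design \cite{AN}. Barreau, Gouaisbaut and Seuret \cite{BGS} attach a second, damped string to the actuated end. With one collocated measurement, their controller gives the nominal plant any prescribed decay rate. For a given tuning, linear matrix inequalities then certify stability on a box of wave speeds and anti-damping coefficients. This leaves open which decay rates can be kept on the whole box, by that controller or by a better one.

Uncertain velocities have since been studied for $2\times2$ hyperbolic systems. The design of \cite{AD} has tuning parameters that trade performance for robustness. In \cite{BCH}, robustness of observer-based controllers to small velocity errors is characterized. To our knowledge, the best rate on a given interval of speeds has not been determined.

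We determine it in a large class of linear time-varying controllers with memory (Definition~\ref{def:adm}). If the speed lies in $[c_-,c_+]$ and the worst anti-damping coefficient $g_-<0$ satisfies $c_+|g_-|<1$, the answer is
\[
 \alpha_*=\int_{|g_-|}^{1/c_+}
 \frac{c_-c_+\,dx}{\sqrt{(1-c_-^2x^2)(1-c_+^2x^2)}}.
\]
A similar formula holds in the other well-posed regime. On the first box certified in \cite{BGS}, $\alpha_*\approx0.95$. Time-invariant linear controllers are limited to about $0.58$ there, and the tuning used in \cite{BGS} has nominal rate $0.208$.

Several ideas come from earlier work. Periodic control can enlarge robustness margins \cite{KPT}, and time-dependent damping can speed up a known plant \cite{GGH}. Distributing a gain according to an equilibrium measure underlies Chebyshev and arcsine step sizes in optimization \cite{Young,AP}. Products of reflection coefficients lead to Zolotarev's problem \cite{Gon}, which is also used to design absorbing layers \cite{DGK}. Our gain distribution is a balayage measure in the sense of \cite{ST}.

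The main difficulty is the converse, since a controller with memory may store a wave and use it to cancel a later echo. We show that this can help for only countably many speeds. The argument is in the spirit of the Hale--Silkowski criterion \cite[Ch.~9]{HVL} and its non-autonomous version \cite{CMS}, which concern finitely many point delays. Here the controller is an abstract operator.

Section~II states the problem. Section~III constructs the optimal damper, and Section~IV proves that no controller of the class is faster. Section~V gives comparisons and examples.

\noindent\textbf{Notations:} $L^2_T=L^2(0,T;\C)$, and real operators are extended to complex functions by linearity. A bounded function is identified with the operator of multiplication by it. $S_\tau$ is the delay by $\tau$, with zero past. For an operator $A$ on $L^2_T$ and $z\in\C$, we write $A^{[z]}=e^{-zt}Ae^{zt}$. For $s>0$ and $z\in\C$, let
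\[
 G(s,z)=\log\left|\frac{s+z}{s-z}\right|,\qquad G(s,\infty)=0.
\]
For positive arguments, $G$ is symmetric with values in $(0,\infty]$.

\section{Problem Statement}

The plant is that of \cite{BGS}:
\begin{equation}\label{eq:plant}
\left\{\begin{array}{l}
 u_{tt}(x,t)=c^2u_{xx}(x,t),\quad x\in(0,1),\\
 u_x(0,t)=g\,u_t(0,t),\\
 u(1,t)=w(t),\qquad y(t)=u_x(1,t),
\end{array}\right.
\end{equation}
with control $w$ and measurement $y$. The state $X=(u,u_t)\in H^1(0,1)\times L^2(0,1)$ is measured by the energy seminorm
\[
 \nH{X}^2=c^2\|u_x\|^2+\|u_t\|^2,
\]
as in the robustness theorem of \cite{BGS}. The constants $(c,g)$ belong to $\U=[c_-,c_+]\times[g_-,g_+]$. We assume throughout that
\[
 0<c_-<c_+,\qquad g_-<0,\qquad cg\neq-1\ \text{ on }\U.
\]
The plant is ill posed when $cg=-1$. The case $g_-=g_+$ is allowed.

It is convenient to use the slowness $s=1/c\in[a,b]$, where $a=1/c_+$ and $b=1/c_-$. A round trip lasts $\tau=2s$. If $cg>-1$ on $\U$, set $\gamma=-g_-\in(0,a)$. Otherwise set $\gamma=-g_+\in(b,\infty)$. In both cases, the reflection coefficient $\delta=(1-cg)/(1+cg)$ satisfies
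\begin{equation}\label{eq:delta}
 |\delta|\le e^{G(s,\gamma)}\ \text{ on }\U,\ \text{ with equality if }g=-\gamma.
\end{equation}

Controllers start at rest and are written as
\begin{equation}\label{eq:K}
 \dot w=-Ky,\qquad w(0)=u(1,0).
\end{equation}
Let $\A_T$ be the set of bounded operators $A$ on $L^2_T$ such that, for every $f\in L^2_T$, the sets
\[
 \{A^{[i\omega]}f:\omega\in\R\},\qquad
 \{(A^*)^{[i\omega]}f:\omega\in\R\}
\]
are relatively compact. We call these operators \emph{frequency-preserving}. They map a wave packet $e^{i\omega t}f$ to a packet with the same carrier $\omega$, whose envelope stays in a fixed compact set.

\begin{definition}\label{def:adm}
A real, linear, causal operator $K$ on $L^2_{loc}([0,\infty))$ is \textbf{admissible} if, for every $T>0$, it is bounded on $L^2_T$ and:
\begin{itemize}
\item[(A1)] for each $c\in[c_-,c_+]$, $K+c$ has a bounded causal inverse on $L^2_T$;
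\item[(A2)] $K\in\A_T$.
\end{itemize}
\end{definition}

Condition (A1) expresses that the loop is well posed. No bound uniform in $T$ is required, so the controller may be unstable and its gains may grow with time. The next result shows how broad (A2) is.

\begin{proposition}\label{prop:alg}
$\A_T$ is a unital $C^*$-algebra. It contains the multiplications by bounded functions, the compact operators, and the time-invariant systems whose transfer function is bounded and holomorphic on some right half-plane.
\end{proposition}

\begin{proof}
The map $A\mapsto A^{[i\omega]}$ is a unitary conjugation, so $\A_T$ is a norm-closed subspace, stable under adjoints. If $A\in\A_T$ and $E\subset L^2_T$ is relatively compact, a finite net of $E$ shows that $\{A^{[i\omega]}f:\omega\in\R,f\in E\}$ is totally bounded. Hence $\A_T$ is stable under products.

A multiplication satisfies $A^{[i\omega]}=A$. If $A$ is compact, then $A^{[i\omega]}f$ is continuous in $\omega$ and tends to $0$ at infinity, because $e^{i\omega t}f$ tends weakly to $0$. The same holds for the adjoints.

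Up to multiplications by $e^{\pm\sigma t}$, a time-invariant system as above is the compression to $L^2_T$ of a bounded Fourier multiplier $m$, and so is its adjoint. Conjugation replaces $m$ by $m(\cdot+\omega)$. Truncating the Fourier transform of $f$ to a large interval causes an error that is small uniformly in $\omega$. What remains is bounded in $H^1(0,T)$, hence relatively compact in $L^2_T$.
\end{proof}

Unital $C^*$-algebras of operators, including the matrix algebras over $\A_T$, contain the inverses of their invertible elements. So (A2) holds for every well-posed interconnection of finitely many such blocks. This covers the string controller of \cite{BGS} and networks of constant delays with time-varying gains. It also covers finite-dimensional systems with locally bounded coefficients, which are the sum of a gain and a compact operator. Time-varying delays are not covered in general.

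\begin{definition}
The \textbf{decay rate} $\lambda_K(c,g)\in[-\infty,\infty]$ is the supremum of the $\alpha\in\R$ for which there is an $M$ such that all solutions of \eqref{eq:plant}, \eqref{eq:K} satisfy
\begin{equation}\label{eq:decay}
 \nH{X(t)}\le Me^{-\alpha t}\nH{X(0)},\qquad t\ge0.
\end{equation}
The constant $M$ may depend on $\alpha$, $c$ and $g$.
\end{definition}

Our aim is to maximize $\inf_\U\lambda_K$ over admissible $K$. Set $\rho(x)=|(x^2-a^2)(x^2-b^2)|^{1/2}$ and
\[
 \Delta(h)=\begin{cases}
 \int_h^a dx/\rho(x),&0\le h<a,\\
 0,&a\le h\le b,\\
 \int_b^h dx/\rho(x),&h>b.
 \end{cases}
\]
We will prove that the maximum is
\begin{equation}\label{eq:alpha}
 \alpha_*=\Delta(\gamma).
\end{equation}
Thus $\alpha_*$ is the distance, in the metric $dx/\rho$, from the interval of possible slownesses to the slowness $\gamma$ at which the plant would be ill posed.

\section{Controller Design}

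We use the control law
\begin{equation}\label{eq:damper}
 \dot w(t)=-y(t)/h(t),\qquad h(t)\in[a,b],
\end{equation}
which is admissible for every measurable $h$. It imposes the damping condition $u_x(1,t)=-h(t)u_t(1,t)$ while measuring only $y$. For constant $h$, it is a Dirichlet integral feedback as in \cite{Gugat}. The value $h=s$ absorbs the waves of slowness $s$ completely. The design consists in choosing how much time to spend near each value.

\subsection{Existence and uniqueness}

Solutions are understood along characteristics. The Riemann invariants $u_t\pm cu_x$ travel at velocities $\mp c$, and the boundary conditions hold for their traces, which are locally square integrable.

\begin{proposition}
If $K$ is admissible and $(c,g)\in\U$, then \eqref{eq:plant}, \eqref{eq:K} has a unique solution for each initial state.
\end{proposition}

\begin{proof}
Let $\beta=\dot w-cy$ be the wave arriving at $x=1$, and $\xi=\dot w+cy$ the wave leaving it. The condition at $x=0$ reads $u_t-cu_x=\delta(u_t+cu_x)$. Hence, for $t\ge0$ and almost every $x\in(0,1)$,
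\begin{equation}\label{eq:char}
\begin{aligned}
 \beta(t+s(1-x))&=(u_t-cu_x)(x,t),\\
 \beta(t+s(1+x))&=\delta\,(u_t+cu_x)(x,t).
\end{aligned}
\end{equation}
The plant is thus equivalent to $\beta=f+\delta S_\tau\xi$, where $f$ is supported in $[0,\tau]$ and is given there by \eqref{eq:char} at $t=0$. By (A1), the controller is equivalent to $\xi=R_c\beta$, with
\[
 R_c=(K-c)(K+c)^{-1}.
\]
Since $R_c$ is causal, $S_\tau R_c$ is nilpotent on each $L^2_T$. The unique solution is therefore
\begin{equation}\label{eq:series}
 \beta=\sum_{m\ge0}\delta^m(S_\tau R_c)^mf.
\end{equation}
The state is recovered from $\xi$ and $X(0)$ along characteristics.
\end{proof}

When $|\delta|\ge1$, \eqref{eq:char} also shows that $f$ ranges over all of $L^2(0,\tau)$ and that
\begin{equation}\label{eq:equiv}
 2s\nH{X(t)}^2\le\int_t^{t+\tau}|\beta|^2\le2s\delta^2\nH{X(t)}^2.
\end{equation}

\subsection{Distribution of the gain}

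Let $d\nu(s)=ds/(\pi\rho(s))$ on $[a,b]$, and let $V=\Delta(0)$. In the variable $s^2$, the measure $2s\,d\nu(s)$ is the arcsine probability law on $[a^2,b^2]$. Its Stieltjes transform is
\[
 J(z)=\int\frac{2s\,d\nu(s)}{s^2-z^2}
 =\big((a^2-z^2)(b^2-z^2)\big)^{-1/2}
\]
on $\Omega=\{\re z>0\}\setminus[a,b]$. Here $J=1/\rho$ on $(0,a)$ and $J=-1/\rho$ on $(b,\infty)$. From the upper half-plane, $J$ extends continuously to $(a,b)$ with the value $i/\rho$.

Write $D=\partial_1-i\partial_2$, where $\partial_1$ and $\partial_2$ are the derivatives in the real and imaginary parts of $z$. Then $DG(s,z)=2s/(s^2-z^2)$.

\begin{lemma}\label{lem:W}
The function $W(z)=\int G(s,z)\,d\nu(s)$ satisfies $W(h)=V-\Delta(h)$ for all $h\ge0$.
\end{lemma}

\begin{proof}
The density of $\nu$ is in $L^{3/2}$, so $W$ is continuous on $\C$ by H\"older's inequality. We have $W(0)=0$ and $DW=J$ on $\Omega$. Integrate $\partial_1W=\re J$ on horizontal segments and let them approach the real axis from above. This gives $W'=1/\rho$ on $(0,a)$, $W'=0$ on $(a,b)$ and $W'=-1/\rho$ on $(b,\infty)$.
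\end{proof}

Define a measure on $[a,b]$ by $d\mu=p\,d\nu$, where
\begin{equation}\label{eq:mu}
 p(h)=2\alpha_*h^2+\frac{2\gamma\rho(\gamma)}{|h^2-\gamma^2|}+\kappa
\end{equation}
and $\kappa\in\R$ is chosen so that $\mu([a,b])=1$.

\begin{lemma}\label{lem:mu}
The function $p$ is nonnegative on $[a,b]$, with finitely many zeros. For all $s\in[a,b]$,
\begin{equation}\label{eq:equalize}
 \int G(s,h)\,d\mu(h)=G(s,\gamma)+2\alpha_*s.
\end{equation}
\end{lemma}

\begin{proof}
On $[a,b]$, $p$ coincides with the nonconstant rational function
\[
 p(z)=2\alpha_*z^2+\frac{2\gamma}{J(\gamma)(z^2-\gamma^2)}+\kappa,
\]
so it has finitely many zeros. Direct division gives
\[
 \int\frac{p(h)-p(z)}{h^2-z^2}\,2h\,d\nu(h)
 =2\alpha_*+\frac{2\gamma}{\gamma^2-z^2}.
\]
Consider
\[
 Q(z)=G(\gamma,z)+2\alpha_*\re z-\int G(h,z)\,d\mu(h),
\]
which is continuous away from $\pm\gamma$. The previous identity says that $DQ=-pJ$ on $\Omega\setminus\{\gamma\}$. On the upper side of $(a,b)$, we thus have
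\begin{equation}\label{eq:normal}
 \partial_1Q=0,\qquad\partial_2Q=p/\rho.
\end{equation}
So $Q$ is constant on $[a,b]$. By Fubini's theorem and Lemma~\ref{lem:W},
\[
 \int Q\,d\nu=W(\gamma)+\alpha_*-\int W\,d\mu=V-V=0.
\]
The constant is therefore zero, which is \eqref{eq:equalize}.

The function $Q$ is superharmonic in $\Omega$. It vanishes on $[a,b]$ and on the imaginary axis, and its lower limit at infinity in $\Omega$ is nonnegative. The minimum principle gives $Q\ge0$ in $\Omega$. Then \eqref{eq:normal} gives $p\ge0$.
\end{proof}

\subsection{Main theorem}

We say that $h$ performs a \emph{sweep} of duration $T$, starting at $t_0$, if
\[
 \mu\big([a,h(t_0+t)]\big)=t/T,\qquad 0<t<T,
\]
or if this holds with $1-t/T$ on the right. By Lemma~\ref{lem:mu}, a sweep is well defined, continuous and monotone.

\begin{theo}\label{th:design}
Let $h$ perform consecutive sweeps of durations $T_1,T_2,\ldots\ge1$, starting at $0$. There is a constant $C$, depending only on $a,b,\gamma$, with the following property. For all $(c,g)\in\U$ and all $t$ in the $m$-th sweep, the solutions of \eqref{eq:plant}, \eqref{eq:damper} satisfy
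\begin{gather*}
 \nH{X(t)}\le e^{-\alpha_*t+E_m}\nH{X(0)},\\
 E_m=CT_m+\sum_{i<m}(2\log T_i+C).
\end{gather*}
In particular:
\begin{enumerate}
\item if $T_i=T$ for all $i$, then \eqref{eq:decay} holds on $\U$ with $M=e^{CT}$ and $\alpha=\alpha_*-(2\log T+C)/T$;
\item if $T_i=i$, the decay rate is at least $\alpha_*$ on $\U$.
\end{enumerate}
\end{theo}

\begin{proof}
Fix $(c,g)$ and let $U=G(s,\gamma)+\alpha_*\tau$ be the value in \eqref{eq:equalize}. Consider one sweep of duration $T\ge1$, and let $t_j$ be the points of an arbitrary translate of $\tau\mathbb Z$ that lie inside it. We first show that
\begin{equation}\label{eq:sweep}
 \sum_jG(s,h(t_j))\ge\frac T\tau\,U-2\log T-C.
\end{equation}

For $\ell>0$, the set $I_\ell=\{h\in[a,b]:G(s,h)>\ell\}$ is an interval of length at most $4be^{-\ell}$. The density of $\mu$ is at most a constant times $((h-a)(b-h))^{-1/2}$. Hence
\[
 n(\ell):=T\mu(I_\ell)/\tau\le C_0Te^{-\ell/2}
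\]
for some $C_0=C_0(a,b,\gamma)\ge1$. The sweep stays in $I_\ell$ during one time interval, of length $T\mu(I_\ell)$. That interval contains at least $n(\ell)-\min(1,n(\ell))$ of the $t_j$. We integrate this count over $\ell>0$. Since $\int_0^\infty\mu(I_\ell)\,d\ell=U$ and
\[
 \int_0^\infty\min(1,C_0Te^{-\ell/2})\,d\ell=2\log(C_0T)+2,
\]
we obtain \eqref{eq:sweep}.

Under \eqref{eq:damper}, the Riemann invariants are carried along broken rays. They are multiplied by $\delta$ at $x=0$ and by $(s-h)/(s+h)$ at $x=1$. The ray flow preserves Lebesgue measure on the two copies of $(0,1)$, and the squared norms of the two invariants add up to $2\nH{X}^2$. It is therefore enough to bound the product of these factors along each ray.

During $(0,t)$, a ray meets $x=0$ at most $t/\tau+1$ times. It meets $x=1$ at the points of a translate of $\tau\mathbb Z$. We use \eqref{eq:delta} at $x=0$, \eqref{eq:sweep} on the completed sweeps, and $G\ge0$ on the current one. The logarithm of the modulus of the product is then at most
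\[
 \Big(\frac t\tau+1\Big)G(s,\gamma)-\frac{t-T_m}{\tau}\,U
 +\sum_{i<m}(2\log T_i+C).
\]
This is at most $-\alpha_*t+E_m$ after enlarging $C$.

In case 1, $m-1\le t/T$. In case 2, $m\le1+\sqrt{2t}$, so $E_m=O(\sqrt t\log t)$ as $t\to\infty$.
\end{proof}

\begin{remark}
Alternating upward and downward sweeps makes $h$ continuous, and periodic in case 1. The proof also applies if $g$ varies in time within $[g_-,g_+]$. The overshoot bound $e^{CT}$ grows as the rate approaches $\alpha_*$, and we do not claim that it is optimal.
\end{remark}

\section{Robustness Analysis / Limit of Performance}

The converse is a bound on the decay rate averaged over the speeds, with respect to the probability measure $2s\,d\nu(s)$.

\begin{theo}\label{th:limit}
For every admissible $K$, there is a $\nu$-integrable function $\Lambda$ such that $\lambda_K(1/s,-\gamma)\le\Lambda(s)$ for all but countably many $s\in[a,b]$, and
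\begin{equation}\label{eq:mean}
 \int_a^b\Lambda(s)\,2s\,d\nu(s)\le\alpha_*.
\end{equation}
In particular, $\lambda_K(c,-\gamma)\le\alpha_*$ on a set of speeds of positive measure. Together with Theorem~\ref{th:design}, this gives
\[
 \max_{K\text{ admissible}}\ \inf_{(c,g)\in\U}\lambda_K(c,g)=\alpha_*.
\]
\end{theo}

The proof needs two lemmas. The first extracts an instantaneous gain from $K$. The second compares $K$ with this gain.

We begin with a consequence of causality. If $A$ is causal and bounded on $L^2_T$, then $\|Af\|_{L^2(0,r)}\le\|A\|\,\|f\|_{L^2(0,r)}$ for all $r\le T$. For $\sigma\ge0$, the weight $e^{-2\sigma t}$ on $(0,T)$ is a positive mixture of indicators of such intervals. Therefore
\begin{equation}\label{eq:halfplane}
 \|A^{[z]}\|\le\|A\|,\qquad\re z\ge0.
\end{equation}
The map $z\mapsto A^{[z]}$ is entire. We will apply Poisson's formula
\begin{equation}\label{eq:poisson}
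 F(\sigma)=\int_\R F(i\omega)P_\sigma(\omega)\,d\omega,\qquad\sigma>0,
\end{equation}
where $P_\sigma(\omega)=\sigma/(\pi(\sigma^2+\omega^2))$, to entire functions $F$ that are bounded on $\re z\ge0$.

\begin{lemma}\label{lem:feed}
Let $K$ be admissible. There are a sequence $\sigma_j\to+\infty$ and a real, locally bounded function $k$ such that, strongly on every $L^2_T$ and for every $c\in[c_-,c_+]$,
\[
 K^{[\sigma_j]}\to k,\qquad
 R_c^{[\sigma_j]}\to r_c:=\frac{k-c}{k+c}\in L^\infty(0,T).
\]
If $K$ is time-invariant, then $k$ is constant.
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, $K^{[\sigma]}f$ lies in the closed convex hull of $\{K^{[i\omega]}f:\omega\in\R\}$. This hull is compact by (A2) and Mazur's theorem. Apply a diagonal extraction over the integers $T$ and a countable dense set of functions $f$. In view of \eqref{eq:halfplane}, we get $\sigma_j\to+\infty$ such that $K^{[\sigma_j]}$ has a strong limit $K_\infty$ on each $L^2_T$. By causality, the limits for different $T$ are consistent.

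For $\theta\in\R$, Cauchy's estimate and \eqref{eq:halfplane} give
\[
 \|K^{[\sigma+i\theta]}-K^{[\sigma]}\|\le|\theta|\,\|K\|/\sigma.
\]
So $K_\infty$ commutes with every $e^{i\theta t}$. As trigonometric polynomials are dense, $K_\infty$ is the multiplication by $k=K_\infty1$. This function is real and essentially bounded on $(0,T)$.

By (A1) and \eqref{eq:halfplane}, the inverses of $K^{[\sigma_j]}+c$ are uniformly bounded on $L^2_T$. Hence $|k+c|$ is essentially bounded away from $0$ on $(0,T)$. The difference of the two inverses is
\[
 (K^{[\sigma_j]}+c)^{-1}(k-K^{[\sigma_j]})(k+c)^{-1},
\]
which tends strongly to $0$. This gives the limit of $R_c^{[\sigma_j]}$. Finally, if $K$ commutes with all delays, so do $K^{[\sigma_j]}$ and $k$, and then $k$ is constant.
\end{proof}

From now on, $g=-\gamma$. Let $\Phi_n$ be the operator that maps $f\in L^2(0,\tau)$ to the restriction of the solution \eqref{eq:series} to $(n\tau,(n+1)\tau)$.

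\begin{lemma}\label{lem:ray}
For all but countably many $c\in[c_-,c_+]$, for all $n\ge1$ and almost every $t\in(0,\tau)$,
\[
 |\delta|^n\prod_{j=0}^{n-1}|r_c(t+j\tau)|\le\|\Phi_n\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a mean over frequencies.} Fix a Banach limit $\operatorname{LIM}$. For a bounded continuous function $F$ on $\R$, set
\[
 \M F=\operatorname*{LIM}_{j}\int_\R F(\omega)P_{\sigma_j}(\omega)\,d\omega.
\]
This is a positive functional with $\M1=1$. For $\theta\ne0$, $\M e^{i\theta\omega}=\lim e^{-\sigma_j|\theta|}=0$. The exponentials are thus orthonormal for the semidefinite form $\M(F_1\overline{F_2})$. By Bessel's inequality, the set
\[
 \operatorname{sp}F=\{\theta\in\R:\M(e^{i\theta\omega}F)\ne0\}
\]
is countable.

\emph{Step 2: one countable set for all speeds.} For integers $T\ge1$ and $m\ge0$, a speed $c$, and $f,\phi\in L^2_T$, let
\begin{equation}\label{eq:F}
 F_m(\omega)=\big\langle(S_\tau R_c^{[i\omega]})^mf,\phi\big\rangle.
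\end{equation}
We claim that $F_m$ depends continuously on $(c,f,\phi)$ for the supremum norm in $\omega$. The map $c\mapsto R_c$ is norm-continuous, hence bounded, so only the dependence on $c$ needs an argument.

Let $B=S_\tau R_c^{[i\omega]}$, and let $\tilde B$ be the same operator for a speed $\tilde c$ with round-trip time $\tilde\tau$. Then
\begin{gather*}
 \tilde B^m-B^m=\sum_{l<m}\tilde B^{m-1-l}(\tilde B-B)B^l,\\
 \tilde B-B=S_{\tilde\tau}(R_{\tilde c}-R_c)^{[i\omega]}
 +(S_{\tilde\tau}-S_\tau)R_c^{[i\omega]}.
\end{gather*}
As $\tilde c\to c$, the first term of $\tilde B-B$ tends to $0$ in norm, uniformly in $\omega$. In the second term, $S_{\tilde\tau}-S_\tau$ acts on the vectors
\[
 R_c^{[i\omega]}B^lf=e^{il\omega\tau}\big(R_c(S_\tau R_c)^l\big)^{[i\omega]}f,
\]
where we used $S_\tau^{[z]}=e^{-z\tau}S_\tau$. These vectors form a relatively compact set, because $S_\tau,R_c\in\A_T$ by Proposition~\ref{prop:alg}. On such a set, the strong convergence $S_{\tilde\tau}\to S_\tau$ is uniform. This proves the claim.

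The parameters $(T,m,c,f,\phi)$ range over a separable space. So the family of all functions \eqref{eq:F} has a countable subfamily that is dense for the supremum norm. Let $\Theta$ be the union of the sets $\operatorname{sp}F$ over this subfamily. It is countable, and by continuity of $\M$ it contains $\operatorname{sp}F_m$ for every choice of the parameters. We discard the countably many $c$ for which $l\tau\in\Theta$ for some integer $l\ge1$.

\emph{Step 3: isolating the $n$-th echo.} Take any remaining $c$ and an integer $T\ge(n+1)\tau$. Let $f$ and $\phi$ be unit vectors supported in $[0,\tau]$ and $[n\tau,(n+1)\tau]$. By \eqref{eq:series},
\[
 \big\langle\Phi_n(e^{i\omega t}f),e^{i\omega t}\phi\big\rangle
 =\sum_{m=0}^n\delta^me^{-im\tau\omega}F_m(\omega).
\]
The left side has modulus at most $\|\Phi_n\|$, since complexification does not change the norm. Multiply by $e^{in\tau\omega}$ and apply $\M$. The terms with $m<n$ vanish because $(n-m)\tau\notin\Theta$. Hence $|\delta|^n|\M F_n|\le\|\Phi_n\|$.

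The entire function $z\mapsto\langle(S_\tau R_c^{[z]})^nf,\phi\rangle$ is bounded on $\re z\ge0$ by \eqref{eq:halfplane}. So \eqref{eq:poisson} and Lemma~\ref{lem:feed} give
\begin{align*}
 \M F_n&=\lim_j\big\langle(S_\tau R_c^{[\sigma_j]})^nf,\phi\big\rangle\\
 &=\int_0^\tau f(t)\,\overline{\phi(t+n\tau)}\prod_{l=0}^{n-1}r_c(t+l\tau)\,dt.
\end{align*}
Taking the supremum over $f$ and $\phi$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Set $h(t)=1/|k(t)|\in(0,\infty]$. Then
\[
 |r_c(t)|\ge\frac{\big||k(t)|-c\big|}{|k(t)|+c}=e^{-G(s,h(t))}.
\]
With $T$ running over the integers, define
\begin{gather*}
 L(s)=\liminf_{T\to\infty}\frac1T\int_0^TG(s,h(t))\,dt,\\
 \Lambda(s)=\frac{L(s)-G(s,\gamma)}{2s}.
\end{gather*}
The function $L$ is measurable and nonnegative. By Fatou's lemma, Tonelli's theorem and Lemma~\ref{lem:W}, with $W(\infty)=0$,
\[
 \int L\,d\nu\le\liminf_{T\to\infty}\frac1T\int_0^TW(h(t))\,dt\le V.
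\]
So $\Lambda$ is integrable, and the left side of \eqref{eq:mean} is at most $V-W(\gamma)=\alpha_*$.

Now let $c=1/s$ be a speed for which Lemma~\ref{lem:ray} holds, and suppose that \eqref{eq:decay} holds with some $\alpha$ and $M$. Recall that $|\delta|=e^{G(s,\gamma)}>1$. By \eqref{eq:equiv}, $\|\Phi_n\|\le M'e^{-\alpha n\tau}$ with $M'=|\delta|M$. Lemma~\ref{lem:ray} then gives, for almost every $t\in(0,\tau)$,
\[
 \sum_{j<n}G(s,h(t+j\tau))\ge n\big(G(s,\gamma)+\alpha\tau\big)-\log M'.
\]
Integrate over $t\in(0,\tau)$, take $n=\lfloor T/\tau\rfloor$ and use $G\ge0$ on $(n\tau,T)$. We obtain $L(s)\ge G(s,\gamma)+2\alpha s$, that is, $\alpha\le\Lambda(s)$.
\end{proof}

\begin{remark}\label{rem:nonlinear}
The limit does not extend to nonlinear controllers with exact measurements. Suppose that $g$ is known and $-1<cg<0$ on $\U$. Hold $w$ constant on $[0,4b]$, so that $y(t+\tau)=-\delta y(t)$ within this window. If $y=0$ there, the energy is zero. Otherwise the record determines $c$, by an argument of Fine--Wilf type \cite{FW}.

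Indeed, extend $y$ to all $t>0$ by this recursion, and suppose that the record also fits the pair $(\tilde\tau,\tilde\delta)$ of a speed $\tilde c\in[c_-,c_+]$. The function $y(t+\tilde\tau)+\tilde\delta y(t)$ obeys the first recursion and vanishes on $(0,\tau)$, hence everywhere. The growth rates $\tau^{-1}\log\delta$ and $\tilde\tau^{-1}\log\tilde\delta$ must then agree. This rate increases strictly with the speed, so $\tilde c=c$. Switching to $\dot w=-cy$ removes all the energy by time $6b$.
\end{remark}

\section{Examples}

\subsection{Time-invariant controllers}

Let $t_\alpha(s)=\tanh\big(\alpha s+G(s,\gamma)/2\big)$. As $\alpha$ goes from $0$ to $\infty$, the product $t_\alpha(a)t_\alpha(b)$ increases from a value below $a/b$ to $1$. Let $\alpha_0>0$ be the point where it equals $a/b$.

\begin{corollary}
Every admissible time-invariant $K$ satisfies $\inf_\U\lambda_K\le\alpha_0$. For $\gamma<a$, the ratio $\alpha_*/\alpha_0$ tends to infinity as $c_-\to0$, and also as $\gamma\uparrow a$, the other parameters being fixed.
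\end{corollary}

\begin{proof}
Suppose that $\lambda_K\ge\alpha>0$ on $\U$. In the proof of Theorem~\ref{th:limit}, $h$ is now constant. So $G(s,h)\ge G(s,\gamma)+2\alpha s$ on a dense subset of $[a,b]$, hence on all of it. Since $\tanh(G(s,h)/2)=\min(s/h,h/s)$, we get $t_\alpha(a)\le a/h$ and $t_\alpha(b)\le h/b$. Thus $h$ is finite and $\alpha\le\alpha_0$.

Let $\gamma<a$. Then $t_{\alpha_0}(a)\ge\gamma/a$, so $t_{\alpha_0}(b)\le a^2/(\gamma b)$. In both limits we eventually have $a^2<\gamma b$, and then
\[
 b\alpha_0\le\artanh\frac{a^2}{\gamma b}-\artanh\frac\gamma b.
\]
The right side is $O(1/b)$ in the first limit and $O(a-\gamma)$ in the second. On the other hand, $\rho(x)\le b\sqrt{a^2-x^2}$ on $(0,a)$, so $b\alpha_*\ge\arccos(\gamma/a)$. This is a positive constant in the first limit, and of order $\sqrt{a-\gamma}$ in the second.
\end{proof}

The table gives rounded values, which do not depend on $g_+$. Its first two rows are the boxes certified in \cite{BGS}.
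\begin{center}
\begin{tabular}{c|c|c|c}
$[c_-,c_+]$&$g_-$&$\alpha_0$&$\alpha_*$\\ \hline
$[0.74,\,1.45]$&$-0.27$&$0.58$&$0.95$\\
$[0.8,\,1.4]$&$-0.29$&$0.67$&$1.05$\\
$[0.1,\,3]$&$-0.27$&$0.0014$&$0.063$
\end{tabular}
\end{center}

\subsection{Small uncertainty}

\begin{corollary}
Fix $c_0>0$ and $g_-=g_+=g<0$ with $c_0g\ne-1$. Let $\delta_0=(1-c_0g)/(1+c_0g)$ and $c_\pm=c_0(1\pm\varepsilon)$. As $\varepsilon\to0$,
\[
 \alpha_*=\frac{c_0}2\log\frac4{\varepsilon|\delta_0|}
 +O\Big(\varepsilon\log\frac1\varepsilon\Big).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:W}, $\alpha_*=W(a)-W(\gamma)$. This is the mean of $(G(s,a)-G(s,\gamma))/(2s)$ under $2s\,d\nu$. Uniformly on $[a,b]$, we have $1/s=c_0+O(\varepsilon)$, $G(s,\gamma)=\log|\delta_0|+O(\varepsilon)$ and
\[
 0\le G(s,a)=\log(4/c_0^2)-\log(s^2-a^2)+O(\varepsilon).
\]
The arcsine mean of $\log(s^2-a^2)$ is $\log((b^2-a^2)/4)$, which equals $\log(\varepsilon/c_0^2)+O(\varepsilon^2)$.
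\end{proof}

So, for admissible controllers, a large prescribed rate $\alpha$ tolerates a relative speed error of $(4/|\delta_0|+o(1))e^{-2\alpha/c_0}$ and no more.

\section{Conclusion}

For the anti-stable string of \cite{BGS} with uncertain speed, the best worst-case decay rate in the energy seminorm, among well-posed frequency-preserving linear controllers, is the elliptic integral \eqref{eq:alpha}. A swept damper reaches it, so controller memory does not increase this rate, whereas time variation can increase it by an arbitrarily large factor. The results do not address convergence of the position, robustness to measurement delays, or controllers with time-varying delays. The smallest overshoot compatible with a rate close to $\alpha_*$ also remains to be found.

\end{document}
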